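# Gray-box Learning of Mealy Machines Is NP-hard Even Without Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gray-box learning problem of Abel and Reineke, a known Mealy machine with $m$ states drives an unknown Mealy machine with $n$ states. A model of the unknown machine has to be inferred from output and equivalence queries on the composition. Finding a smallest model is known to be NP-hard.

We show that the problem remains NP-hard if an explicit Mealy machine of *any* size is accepted as the model. Even over binary alphabets, and even if the composition is given, it is NP-hard to tell whether some model has at most $m$ states or every model has $2^{m^{\Omega(1/\log\log m)}}$ states. For a fixed alphabet of $k\ge2$ symbols between the two machines, exhaustive search takes time $n^{(k-1+o(1))n}m^{O(1)}$. We prove that, up to quasi-polynomial factors in the size of the input, the constant in this exponent can be lowered if and only if the same can be done for the satisfiability of Boolean formulas.

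## 1 Introduction

A component for which a model is needed often cannot be run in isolation. Its inputs are produced by other parts of the system, and only the behavior of the whole can be measured. Abel and Reineke [1] formalized the simplest such situation. A system is the serial composition of a known Mealy machine $A$, the *head*, and an unknown Mealy machine $B$, the *tail*. A learner queries the system and has to return a machine that can take the place of $B$.

Their algorithm returns a smallest such machine after at most $|B|$ equivalence queries. It solves NP-hard subproblems along the way, and they leave the computational complexity of the learning problem open. Larrauri and Bloem [16] later proved that minimizing a tail is NP-hard.

This leaves an obvious way to look for a faster algorithm, which is to give up minimality. For most purposes a somewhat larger model is just as useful. There is also reason for hope. The $L^*$ algorithm [2, 23] learns the whole composition in polynomial time, and it can be decided in polynomial time whether a given behavior has a tail at all [16]. If the outputs of $A$ reveal its state, a tail with at most $|A|\cdot|B|$ states can be read off from the composition.

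In this paper, we show that for general heads giving up minimality does not lead to an efficient learner. Let $m=|A|$ and $n=|B|$, and fix the number $k\ge2$ of input symbols of $B$. The learner may ask any queries and may return a Mealy machine of any size, provided that it writes down the transition table.

- Unless $\mathrm P=\mathrm{NP}$, no such learner runs in time polynomial in $m$ and $n$. The reason is an almost exponential gap: it is NP-hard to distinguish compositions that have a tail with at most $m$ states from compositions whose tails all have $2^{m^{\Omega(1/\log\log m)}}$ states (Theorem 3).
- Learning in time about $n^{c(k-1)n}$ is possible if and only if the satisfiability of Boolean formulas with $N$ variables can be decided in time about $2^{cN}$. Here we disregard factors that are quasi-polynomial in $m$ and in the size of the formula. In particular, the best constant $c$ is the same for learning an arbitrary tail as for learning a smallest one (Theorem 4).

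The second statement does not rely on any complexity assumption. If 3-SAT cannot be solved in time $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon>0$, our reduction also excludes learners with running time $2^{O(n^{1-\varepsilon})}m^{O(1)}$. The proofs do not use the PCP theorem.

## 2 Problem statement

We first fix our notation and then specify the class of learners to which the lower bounds apply.

### 2.1 Basic notions

Mealy machines are deterministic and complete. We write $|M|$ for the number of states of $M$, and $M(x)$ for its output word on the input word $x$. Logarithms are to base 2.

Throughout, $k\ge2$ is a constant and $\Sigma=\{0,\dots,k-1\}$. A head has inputs $\{0,1\}$ and outputs $\Sigma$. A tail has inputs $\Sigma$ and outputs $\{0,1\}$. The composition of a head $A$ and a tail $B$ maps $x$ to $B(A(x))$.

**Definition 1 (Tail for a Pair).** *Let $A$ be a head and $C$ a Mealy machine with inputs and outputs $\{0,1\}$. A machine $B$ is a* tail for $(A,C)$ *iff $B(A(x))=C(x)$ for all $x\in\{0,1\}^*$.*

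If $C$ is the composition of $A$ and $B$, the tails for $(A,C)$ are exactly the machines that are called *right-equivalent* to $B$ in [1].

### 2.2 Gray-box learning without minimality

A learner is given $A$, but neither $B$ nor $|B|$. An output query $x$ is answered by $B(A(x))$. An equivalence query proposes either a tail or an arbitrary Mealy machine for the whole composition. It is answered by "yes" or by a shortest counterexample.

**Definition 2 (Learner).** *A* learner *is a deterministic algorithm that, for all $A$ and $B$, asks such queries and then outputs the transition table of a machine that is right-equivalent to $B$. It* runs in time $T(m,n)$ *iff it stops within $T(m,n)$ steps whenever $|A|\le m$ and $|B|\le n$.*

Steps are counted on a random access machine, and each query has to be written out in full. There is no separate limit on the number of queries or on the size of the result. We write $\mathrm{qp}(x)$ for a bound of the form $O(2^{(\log x)^r})$ with a constant $r$.

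## 3 Preliminaries

We begin with the two simple learners against which the lower bounds will be measured.

The first one needs a short code for tails. Take a tail with $j$ states, all reachable, and number the states in breadth-first order from $0$. List the $kj$ transitions by source state and input symbol. For each transition, record its output and a flag that says whether it belongs to the breadth-first tree. The $r$-th flagged transition leads to state $r$, so only the targets of the other $(k-1)j+1$ transitions have to be listed. This takes

$$N_j=2kj+\big((k-1)j+1\big)\lceil\log j\rceil=(k-1)\,j\log j+O(j)$$

bits. If missing or out-of-range targets are read as state $0$, every string of $N_j$ bits encodes a tail with $j$ states.

**Proposition 1.**

1. *There is a learner that returns a smallest tail, asks at most $n$ equivalence queries, and runs in time $n^{(k-1)n}\,2^{O(n)}\,m^{O(1)}$.*
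2. *There is a learner that runs in time $2^m(mn)^{O(1)}$.*

*Proof.* (1) For $j=1,2,\dots$, go through all codes of length $N_j$ while keeping one current machine. If the next machine is not right-equivalent to the current one, ask an output query on which their compositions differ. If the current machine is wrong on this query, replace it by the next one. A correct current machine is never replaced, and the current machine is correct after any correct machine has been examined. So one equivalence query at the end of each pass suffices.

(2) Learn the minimal machine $C$ for the composition with $L^*$, and apply the subset construction of [14, 16]. For each output word $y$ of $A$, let $P(y)$ be the set of pairs of states of $A$ and $C$ that are reached by inputs $x$ with $A(x)=y$. These sets are the states of a tail. As $C$ is minimal, its state after $x$ is determined by the state of $A$ after $x$ and the state of $B$ after $y$. Hence there are at most $2^mn$ sets. ∎

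If the output of $A$ determines its state, each $P(y)$ is a singleton and the second learner takes polynomial time. A hard head therefore has to hide its state.

We use two further published results.

**Fact 1 (Larrauri and Bloem [16, Proposition 6]).** *A tail for $(A,C)$ exists iff $A(x)=A(x')$ implies $C(x)=C(x')$ for all $x,x'$.*

**Fact 2 (Barrington [5], with the balancing of Spira [24]).** *From a Boolean formula one can compute in polynomial time a sequence of triples $(i,\pi_0,\pi_1)$, where $i$ is the index of a variable and $\pi_0,\pi_1$ are permutations of $\{1,\dots,5\}$, with the following property. For every assignment $\sigma$, the product of the permutations $\pi_{\sigma_i}$ is a 5-cycle if $\sigma$ satisfies the formula, and the identity otherwise.*

## 4 Approach

Our head holds a secret bit, which the tail has to output at the end of a run. A run consists of rounds. In each round, the head emits a table of bits and afterwards discloses one position of the table. The entry at this position is the secret, and all other entries are arbitrary. To obtain the secret, the tail has to remember the right entry in at least one round, before it is told which entry is right.

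A tail with $H$ states can be sure of at most $\log H$ entries of a table. We restrict the possible sequences of disclosed positions in a way that depends on a given formula. A tail that knows a satisfying assignment will succeed by remembering one entry per table. If the formula is unsatisfiable, remembering $s$ entries per table will not be enough. A gap of $1$ versus $s$ in the number of entries thus yields a lower bound of $2^s$ on the number of states.

In this section, we construct the gap of $1$ versus $s$. Section 5 turns it into Mealy machines.

### 4.1 Views and lists

Let $\varphi$ be a formula in conjunctive normal form with $D\ge4$ variables, at least one clause, and no empty clause. We regard its assignments as vectors in $\mathbb F_2^D$. Fix an integer $\lambda\ge1$ and let $s=2^\lambda$.

Each table will belong to a linear function of the assignment, and its positions will be the possible values of this function.

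**Definition 3 (View).** *A* view *of dimension $d\ge1$ is a linear map $f:\mathbb F_2^D\to\mathbb F_2^d$. An* atom *is an expression $[f=w]$ with $w\in\mathbb F_2^d$. A* view formula *is built from atoms by conjunction and disjunction. Its size is the number of occurrences of atoms.*

The positions that a tail remembers are described by lists.

**Definition 4 (List Assignment).** *An $s$-*list assignment *$L$ assigns to each view $f$ of dimension $d$ a set $L(f)\subseteq\mathbb F_2^d$ with $|L(f)|\le s$. The atom $[f=w]$ is true under $L$ iff $w\in L(f)$. For $x\in\mathbb F_2^D$, the list assignment $L_x$ is given by $L_x(f)=\{f(x)\}$.*

The lists of different views need not be consistent with each other in any way.

To avoid constants, we read an empty disjunction as the conjunction of all $2s$ atoms of the zero view of dimension $\lambda+1$. This conjunction is false under every $s$-list assignment.

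We also need hash functions. For a dimension $d$, let $\ell=\ell(d)=2\lambda+2\lceil\log d\rceil$, and identify the field $\mathbb F_{2^\ell}$ with $\mathbb F_2^\ell$. For $\rho\in\mathbb F_{2^\ell}$ and a bit vector $x$ of length at most $d$, let

$$h_\rho(x)=\sum_j x_j\,\rho^{\,j-1}.$$

This map is linear over $\mathbb F_2$. Two different vectors of the same length collide for fewer than $d$ values of $\rho$. Since $d\cdot s^2\cdot d\le2^\ell$, we obtain:

> (H) Given at most $d$ sets, each consisting of at most $s$ vectors of a common length at most $d$, there is a $\rho$ such that $h_\rho$ is injective on each of the sets.

### 4.2 Opening a view

A view of dimension $d$ needs a table with $2^d$ entries. So only views of dimension $O(\lambda)$ may occur in atoms. We now simulate lists for larger views.

A *system* $E$ for a view $f$ of dimension $d$ is a non-empty set of equations $q(X)=v$, where $q$ is a linear form on $\mathbb F_2^d$ and $v\in\mathbb F_2$. We define a view formula $\mathit{Open}(f,E)$. Its intended meaning is that one of at most $s$ candidates for the value of $f$ satisfies $E$.

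If $d\le2^{24}\lambda$, we set

$$\mathit{Open}(f,E)=\bigvee_{w\text{ satisfies }E}[f=w].$$

Otherwise, let $\ell=\ell(d)$ and $g=\lceil\sqrt{d/\ell}\,\rceil$. Split the $d$ coordinates into $g$ non-empty blocks of length at most $\lceil d/g\rceil$. Accordingly, write $X=(X_1,\dots,X_g)$ and $f=(f_1,\dots,f_g)$, and write a linear form as $q(X)=q_1(X_1)+\dots+q_g(X_g)$. Besides the views $f_i$, we use the views

$$f^\rho=(h_\rho\circ f_1,\dots,h_\rho\circ f_g)\qquad\text{and}\qquad f^q=(q_1\circ f_1,\dots,q_g\circ f_g)$$

of dimensions $g\ell$ and $g$. We denote their values by $Y=(Y_1,\dots,Y_g)$ and $Z=(Z_1,\dots,Z_g)$, respectively. Then

$$\mathit{Open}(f,E)=\bigwedge_{\rho,\rho'}\ \bigvee_{t}\ \bigwedge_{(q(X)=v)\in E}\ \bigwedge_{\rho''}\ \bigvee_{t'}\Big(\mathit{Sum}\wedge\bigwedge_{i=1}^{g}\ \bigvee_{a,a'}\big(\mathit{Hash}\wedge\mathit{Form}\wedge\mathit{Block}\big)\Big),$$

where $\rho,\rho',\rho'',t,t',a$ range over $\mathbb F_{2^\ell}$, the bit $a'$ ranges over $\mathbb F_2$, and

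$$\begin{aligned}
\mathit{Sum}&=\mathit{Open}\big(f^q,\ \{h_{\rho''}(Z)=t',\ Z_1+\dots+Z_g=v\}\big),\\
\mathit{Hash}&=\mathit{Open}\big(f^\rho,\ \{h_{\rho'}(Y)=t,\ Y_i=a\}\big),\\
\mathit{Form}&=\mathit{Open}\big(f^q,\ \{h_{\rho''}(Z)=t',\ Z_i=a'\}\big),\\
\mathit{Block}&=\mathit{Open}\big(f_i,\ \{h_\rho(X_i)=a,\ q_i(X_i)=a'\}\big).
\end{aligned}$$

An equation between elements of $\mathbb F_{2^\ell}$ stands for $\ell$ equations over $\mathbb F_2$. So each of the four inner systems has at most $2\ell$ equations.

**Lemma 1.** *Every recursive call has a smaller dimension. For $d\le D$, the formula $\mathit{Open}(f,E)$ has size $|E|\cdot D^{O(1)}\,2^{O(\lambda\log\log D)}$ and can be constructed within a time bound of the same form.*

*Proof.* Write $d=\lambda u$ with $u>2^{24}$. Since $1+\log\lambda\le\lambda$, we have

$$\ell\le4\lambda+2\log u\le\lambda(4+2\log u)\le d.$$

The inner views have dimension at most $\max\{\lceil d/g\rceil,\ g\ell\}\le2\sqrt{d\ell}$. This is at most $\lambda u^{2/3}$, because $4(4+2\log u)\le u^{1/3}$ for $u\ge2^{24}$.

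Let $\mu(u)$ be the largest ratio of the size of $\mathit{Open}(f,E)$ to $|E|$, over all views of dimension at most $\lambda u$ and all systems. For $u\le2^{24}$ we have $\mu(u)=2^{O(\lambda)}$. In the recursive case, each equation of $E$ causes $2^{O(\ell)}$ calls with at most $2\ell$ equations each. Hence

$$\mu(u)\le2^{O(\lambda+\log u)}\,\mu(u^{2/3}).$$

Starting from $u\le D$, the recursion has $O(\log\log D)$ levels, and the values of $\log u$ at these levels sum to at most $3\log D$. This gives the size bound.

Views are stored as matrices, and each field can be found by exhaustive search in time $2^{O(\ell)}$. This gives the time bound. ∎

The important point in the next lemma is that the set of candidates does not depend on the system $E$.

**Lemma 2.**

1. *If $f(x)$ satisfies $E$, then $\mathit{Open}(f,E)$ is true under $L_x$.*
2. *Let $L$ be an $s$-list assignment. For every view $f$ of dimension $d$ there is a set $K(f)\subseteq\mathbb F_2^d$ with $|K(f)|\le s$ such that, for every system $E$: if $\mathit{Open}(f,E)$ is true under $L$, then some element of $K(f)$ satisfies $E$.*

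*Proof.* Both parts are proved by induction on the dimension.

(1) The base case is immediate. In the recursive case, choose $t=h_{\rho'}(f^\rho(x))$, $t'=h_{\rho''}(f^q(x))$, $a=h_\rho(f_i(x))$, and $a'=q_i(f_i(x))$.

(2) In the base case, let $K(f)=L(f)$. In the recursive case, use (H) to fix a $\rho$ such that $h_\rho$ is injective on each of $K(f_1),\dots,K(f_g)$. Define

$$K(f)=\big\{(X_1,\dots,X_g)\ \big|\ X_i\in K(f_i)\text{ for all }i,\ \ (h_\rho(X_1),\dots,h_\rho(X_g))\in K(f^\rho)\big\}.$$

By the choice of $\rho$, hashing the blocks maps $K(f)$ injectively into $K(f^\rho)$. So $|K(f)|\le s$.

Suppose that $\mathit{Open}(f,E)$ is true. Fix a $\rho'$ such that $h_{\rho'}$ is injective on $K(f^\rho)$, and take a true disjunct $t$ in the conjunct $(\rho,\rho')$.

Consider an equation $q(X)=v$ of $E$. Fix a $\rho''$ such that $h_{\rho''}$ is injective on $K(f^q)$, and take a true disjunct $t'$. By *Sum*, the set $K(f^q)$ contains a vector $Z$ with $h_{\rho''}(Z)=t'$ and $Z_1+\dots+Z_g=v$. No other element of $K(f^q)$ has this hash value. For each $i$, take a true disjunct $(a,a')$. Then:

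- By *Hash*, the set $K(f^\rho)$ contains a vector $Y$ with $h_{\rho'}(Y)=t$ and $Y_i=a$. This $Y$ is determined by $t$. So it depends neither on $i$ nor on the equation.
- By *Form* and the uniqueness of $Z$, we have $a'=Z_i$.
- By *Block*, the set $K(f_i)$ contains a vector $X_i$ with $h_\rho(X_i)=Y_i$ and $q_i(X_i)=Z_i$. This $X_i$ is determined by $Y_i$. So it does not depend on the equation.

The vector $X=(X_1,\dots,X_g)$ lies in $K(f)$ and satisfies $q(X)=Z_1+\dots+Z_g=v$. As $E$ is non-empty and every equation leads to the same $X$, this vector satisfies $E$. ∎

### 4.3 The gap formula

It remains to open the whole assignment once for each clause.

**Theorem 1.** *Given $\varphi$ and $\lambda$, one can construct in time $(|\varphi|+D)^{O(1)}\,2^{O(\lambda\log\log D)}$ a view formula $\Phi$, whose atoms have dimension $O(\lambda)$, such that:*

1. *If $x$ satisfies $\varphi$, then $\Phi$ is true under $L_x$.*
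2. *If $\varphi$ is unsatisfiable, then $\Phi$ is false under every $2^\lambda$-list assignment.*

*Proof.* Let $\mathit{id}$ be the identity view. Write each literal as an equation $x_j=v$. With $\rho$ and $t$ ranging over $\mathbb F_{2^{\ell(D)}}$, let

$$\Phi=\bigwedge_\rho\ \bigvee_t\ \bigwedge_{\text{clauses }\kappa}\ \bigvee_{(x_j=v)\in\kappa}\mathit{Open}\big(\mathit{id},\ \{h_\rho(x)=t,\ x_j=v\}\big).$$

The time bound follows from Lemma 1, and (1) follows from Lemma 2(1).

For (2), suppose that $\Phi$ is true under an $s$-list assignment. Choose $\rho$ such that $h_\rho$ is injective on $K(\mathit{id})$, and take a true disjunct $t$. By Lemma 2(2), each clause is satisfied by an element of $K(\mathit{id})$ with hash value $t$. There is only one such element, so it satisfies $\varphi$. ∎

## 5 Implementation by Mealy machines

We now build the head. Let $\psi$ be a Boolean formula with $N$ variables and size $S\ge N$. By adding unused variables, we may assume that $N$ exceeds any given constant.

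Let $\varphi$ be the usual translation of $\psi$ into conjunctive normal form. It has one variable for each variable and each subformula of $\psi$, so $D$ and $|\varphi|$ are $O(S)$. For $\sigma\in\{0,1\}^N$, let $\mathit{val}(\sigma)\in\mathbb F_2^D$ be the vector of the values of all these variables and subformulas. If $\sigma$ satisfies $\psi$, then $\mathit{val}(\sigma)$ satisfies $\varphi$. If $\psi$ is unsatisfiable, so is $\varphi$. Let $\Phi$ be the formula of Theorem 1.

### 5.1 Storing an assignment in the tail

The intended tail stores $\sigma$ in its transitions. It has one register of constant size and executes a program that it receives from the head. The register ranges over

$$R=\{1,\dots,5\}\times\{0,1\}\times\{0,1\}.$$

We call its components the *pointer*, the *memory*, and the *answer*.

**Definition 5 (Step).** *A* step *is a pair $(i,F)$ with $1\le i\le N$ and $F:R\times\{0,1\}\to R$. Under the assignment $\sigma$, it changes the register from $r$ to $F(r,\sigma_i)$.*

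**Lemma 3.** *There are a bound $n_0=(1+o(1))\,N/((k-1)\log N)$ and a polynomial-time computable, injective, prefix-free encoding of steps by words over $\Sigma$, each of length $O(\log N)$ and beginning with $1$, such that the following holds. For every $\sigma$ there is a tail $B_\sigma$ with at most $n_0$ states, among them a state $\langle r\rangle$ for each $r\in R$, such that:*

1. *The encoding of $(i,F)$ leads from $\langle r\rangle$ to $\langle F(r,\sigma_i)\rangle$, and all outputs on the way are $0$.*
2. *On the symbol $0$, the state $\langle r\rangle$ loops and outputs the answer component of $r$.*

*The initial state is $\langle(1,0,0)\rangle$.*

*Proof.* *Storage.* Let $\beta=\lfloor\log N-2\log\log N\rfloor$. Cut $\sigma$ into $\lceil N/\beta\rceil$ blocks of $\beta$ bits, padding the last one. Take a full $k$-ary tree of depth $O(\log N)$ with $\lceil\lceil N/\beta\rceil/(k-1)\rceil$ inner nodes. It has at least $\lceil N/\beta\rceil$ leaves, so each block can be given its own leaf.

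The inner nodes are states, but the leaves are not. Instead, there is one *buffer state* for each string in $\{0,1\}^\beta$, and the edge to a leaf leads to the buffer state of its block. In a buffer state, the symbol $0$ rotates the string by one position. The symbol $1$ leads to one of two *exit states*, according to the first bit of the string.

Let $\mathit{look}(i)$ be the path to the leaf of the block that contains position $i$, followed by $0^j1$, where $j$ is the offset of $i$ in this block. This word has length $O(\log N)$ and does not depend on $\sigma$. It leads from the root to the exit state $\sigma_i$.

*Control.* A copy of the tree for each register value would cost a constant factor. We avoid this by letting only one register value use the tree at a time. Extend $R$ by a marked copy $\bar r$ of each value $r$, and fix binary codes of equal length for the 40 values. An *instruction* $(r,i,r_0,r_1)$ changes the value $r$ to $r_{\sigma_i}$ and leaves all other values unchanged. It is written as

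$$1^{e}\,0\ \ \mathit{code}(r)\ \ \mathit{look}(i)\ \ \mathit{code}(r_0)\ \mathit{code}(r_1),\qquad\text{where } e=|\mathit{look}(i)|\ge1 .$$

Starting in a state $\langle p\rangle$, the machine counts the initial ones and then reads $r$.

- If $p\ne r$, it uses its counter to skip the rest of the instruction and returns to $\langle p\rangle$.
- If $p=r$, it forgets $p$ and $e$ and moves to the root of the tree. From the exit state it reads the two codes and moves to $\langle r_{\sigma_i}\rangle$.

This takes $O(\log N)$ states besides the storage. All these transitions output $0$. We add the loops required in (2) and complete the machine arbitrarily.

A step $(i,F)$ is encoded by the instructions $(r,i,\overline{F(r,0)},\overline{F(r,1)})$ for all $r\in R$, followed by the instructions $(\bar r,i,r,r)$ for all $r\in R$. Exactly one instruction of each group takes effect, which gives (1). Every instruction announces its own length, and every step consists of 40 instructions, from which $i$ and $F$ can be recovered. So the encoding is injective and prefix-free.

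The number of states is at most $N/((k-1)\beta)+2^\beta+O(\log N)$. As $2^\beta\le N/\log^2N$, this is of the claimed form. ∎

### 5.2 Programs

The head uses the following sequences of steps.

- $\mathit{Nop}_0$ and $\mathit{Nop}_1$ are two different steps that leave the register unchanged. We take $i=1$ and $i=2$.
- $\mathit{Test}(f,w)$ changes only the pointer. Afterwards, the pointer differs from $1$ iff $f(\mathit{val}(\sigma))=w$.
- $\mathit{Store}_z$, for a bit $z$, is a single step. If the pointer differs from $1$, it sets the memory to $z$.
- $\mathit{Copy}$ is a single step. If the pointer differs from $1$, it copies the memory to the answer.

For a view of dimension $O(\lambda)$, the condition $f(\mathit{val}(\sigma))=w$ is a conjunction of $O(\lambda)$ parity conditions on variables and subformulas of $\psi$. So it is expressed by a formula of size $(S\lambda)^{O(1)}$. The program $\mathit{Test}(f,w)$ sets the pointer to $1$ and applies to it the permutations that Fact 2 provides for this formula. It has $(S\lambda)^{O(1)}$ steps.

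### 5.3 The head

We turn $\Phi$ into a directed graph $G$ with a source, a different sink, and edges labeled by atoms. An atom becomes a single edge. A conjunction becomes the parallel composition of the graphs of its parts, and a disjunction becomes their series composition. By induction on the formula, we have for every list assignment:

> (P) $\Phi$ is false iff $G$ has a path from the source to the sink on which all atoms are false.

Let $\gamma$ be the number of bits needed to name an edge of $G$. Surplus names denote some fixed edge. For a view $f$ of dimension $d$ that occurs in $\Phi$, a table $z:\mathbb F_2^d\to\{0,1\}$, and a position $w\in\mathbb F_2^d$, we define the programs

$$\begin{aligned}
\mathit{Table}(f,z)&=\mathit{Nop}_0^{\,\gamma}\ \prod_{w'\in\mathbb F_2^d}\big(\mathit{Test}(f,w')\ \mathit{Store}_{z(w')}\big),\\
\mathit{Reveal}(f,w)&=\mathit{Test}(f,w)\ \mathit{Copy}\ \mathit{Nop}_{w_1}\cdots\mathit{Nop}_{w_d}.
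\end{aligned}$$

The product denotes concatenation in lexicographic order. Note that the first program does not depend on $w$, and the second does not depend on $z$.

We describe the head $A$ as a machine that reads one bit and emits one step at a time. The actual head reads this bit while it emits the first symbol of the encoding of the step, and it ignores its input during the remaining symbols. The head keeps a *secret* bit $b$ and a *token* on a vertex of $G$.

1. *Start.* The head reads $b$, emits $\mathit{Nop}_0$, and puts the token on the source.
2. *Round.* The head emits $\mathit{Table}(f,z)\,\mathit{Reveal}(f,w)$, where $f$, $w$, and $z$ are determined as follows.
   - During the first $\gamma$ steps, it reads the name of an edge $e$. Let $[f=w]$ be the label of $e$.
   - It sets $z(w)=b$. For $w'\ne w$, the entry $z(w')$ is the bit read at the corresponding *Store* step.
   - If the bit read at the last step of the round is $1$ and the token is on the start vertex of $e$, the token moves along $e$. Otherwise it stays.
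3. *End.* Rounds are repeated until the token is on the sink. From then on, the head emits the symbol $0$ forever. We call this the *final phase*.

The machine $C$ has the same states and transitions as $A$. It outputs $b$ in the final phase, and $0$ before.

A state consists of $b$, the position of the token, the part of the name of $e$ read so far, the position in the round, and the bit read at the current step. The table $z$ is not stored. Hence $A$ and $C$ have $|\Phi|^{O(1)}S^{O(1)}2^{O(\lambda)}$ states.

### 5.4 Correctness

Let $W_b$ be the set of words that $A$, with secret $b$, can have emitted at the moment when it enters the final phase.

**Lemma 4.** *The sets $W_0$ and $W_1$ are disjoint, and there is a tail for $(A,C)$.*

*Proof.* An output word of $A$ can be split into steps in only one way. It shows whether and where the final phase has begun, since this phase starts with a $0$ where a step would start with a $1$.

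If the token has reached the sink, the word contains a complete first round. The number of *Store* steps before the first *Copy* is $2^d$, and the $d$ steps after this *Copy* spell $w$. The *Store* step at position $w$ then shows $b$. So $W_0\cap W_1=\emptyset$, and $A(x)$ determines $C(x)$. Now apply Fact 1. ∎

**Lemma 5.** *If $\sigma$ satisfies $\psi$, then every word in $W_b$ leads $B_\sigma$ to a state $\langle r\rangle$ with answer $b$. Consequently, $B_\sigma$ is a tail for $(A,C)$.*

*Proof.* Let $x=\mathit{val}(\sigma)$. Consider a round whose edge has the label $[f=w]$. After $\mathit{Table}(f,z)$, the memory is $z(f(x))$. If $f(x)=w$, the round therefore sets the answer to $z(w)=b$. Otherwise it leaves the answer unchanged.

When the final phase begins, the token has followed a path from the source to the sink. As $\Phi$ is true under $L_x$, by (P) some edge of this path has a label $[f=w]$ with $f(x)=w$. From the round in which the token crossed this edge on, the answer is $b$. By Lemma 3, $B_\sigma$ outputs $0$ before the final phase and $b$ during it. ∎

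For the converse we make no assumption on how a tail works. In particular, it may remember different entries in different rounds.

**Lemma 6.** *Let $\psi$ be unsatisfiable, and let $M$ be a deterministic machine with inputs $\Sigma$ and at most $2^s$ states. Then there are words $y_0\in W_0$ and $y_1\in W_1$ that lead $M$ to the same state. Consequently, $M$ is not a tail for $(A,C)$.*

*Proof.* We identify programs with their encodings. Let $p$ be a state of $M$ and $f$ a view that occurs in $\Phi$. Let $L_p(f)$ be the set of positions $w$ with the following property: whenever $\mathit{Table}(f,z)$ and $\mathit{Table}(f,z')$ lead from $p$ to the same state, we have $z(w)=z'(w)$. For all other views, let $L_p(f)=\emptyset$.

Tables that differ on $L_p(f)$ lead to different states, so $2^{|L_p(f)|}\le|M|\le2^s$. Thus $L_p$ is an $s$-list assignment. By Theorem 1, $\Phi$ is false under $L_p$ for every state $p$.

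We construct words $y_0,y_1$ and a set $U$ of vertices, containing the source, with the following invariant.

- The words $y_0$ and $y_1$ lead $M$ to the same state.
- For each $b\in\{0,1\}$ and each $v\in U$, some input makes $A$ emit exactly $y_b$ and leaves it at the end of the start step or of a round, with secret $b$ and with the token on $v$.

Initially, $y_0=y_1=\mathit{Nop}_0$, and $U$ contains only the source.

Suppose that the sink is not in $U$, and let $p$ be the state of $M$ after $y_0$ and $y_1$. By (P), there is a path from the source to the sink on which all atoms are false under $L_p$. This path contains an edge $e$ from a vertex in $U$ to a vertex $v'\notin U$. Let $[f=w]$ be its label. As $w\notin L_p(f)$, there are tables $z_0,z_1$ with $z_0(w)=0$ and $z_1(w)=1$ such that $\mathit{Table}(f,z_0)$ and $\mathit{Table}(f,z_1)$ lead from $p$ to the same state.

Append $\mathit{Table}(f,z_b)\,\mathit{Reveal}(f,w)$ to $y_b$. The two new words again lead $M$ to the same state. With secret $b$ and the token on any vertex of $U$, the head can emit the appended word by choosing the edge $e$, and it can leave the token in place. If the token is on the start vertex of $e$, the head can also move it to $v'$. So the invariant holds for $U\cup\{v'\}$.

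After finitely many repetitions, $U$ contains the sink, and then $y_b\in W_b$. A tail for $(A,C)$ has to output $b$ on the last symbol of $y_b0$. This is impossible from a common state. ∎

Together, these lemmas give our reduction.

**Theorem 2.** *Fix $k\ge2$. Given an integer $\lambda\ge1$ and a Boolean formula $\psi$ with $N$ variables and size $S\ge N$, one can construct in time $S^{O(1)}\,2^{O(\lambda\log\log S)}$ a head $A$ and a machine $C$ with $|A|=|C|$ such that:*

1. *There is a tail for $(A,C)$.*
2. *If $\psi$ is satisfiable, there is a tail for $(A,C)$ with at most $n_0=(1+o(1))\,N/((k-1)\log N)$ states.*
3. *If $\psi$ is unsatisfiable, every tail for $(A,C)$ has more than $2^{2^\lambda}$ states.*

## 6 Consequences for gray-box learning

Since the reduction produces the composition $C$ explicitly, it can play the role of the teacher.

**Lemma 7.** *Suppose that a learner runs in time $T$. Let $A$, $C$, and $n_0$ be as in Theorem 2, and let $m=|A|$. Given $A$, $C$, and an integer $\tau$ with $T(m,n_0)\le\tau\le2^{2^\lambda}$, one can decide in time $\tau\cdot(m\log\tau)^{O(1)}$ whether $\psi$ is satisfiable.*

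*Proof.* Run the learner on $A$ for $\tau$ steps. Answer output queries by running $C$. Answer an equivalence query with $h$ states by a breadth-first search in a product machine with at most $hm^2$ states. The total size of all queries is at most $\tau$. Accept iff the learner returns a tail for $(A,C)$, which is checked in the same way.

If $\psi$ is satisfiable, the answers are those of a teacher for a tail with at most $n_0$ states, so we accept. If $\psi$ is unsatisfiable, no tail for $(A,C)$ can be written down in $\tau$ steps. ∎

### 6.1 NP-hardness

We first choose $\lambda$ so that the reduction takes polynomial time.

**Theorem 3.** *For every fixed $k\ge2$ there is a constant $\alpha>0$ such that the following problem is NP-hard. Given a head $A$ and a machine $C$ with $m$ states each, for which a tail exists, distinguish between these two cases:*

- *some tail for $(A,C)$ has at most $m$ states;*
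- *every tail for $(A,C)$ has more than $2^{m^{\alpha/\log\log m}}$ states.*

*Unless $\mathrm P=\mathrm{NP}$, no learner runs in time polynomial in $m$ and $n$.*

*Proof.* Apply Theorem 2 with $\lambda=\lceil\log S/\log\log S\rceil$. For large $S$, the construction takes time at most $S^a$ for an integer constant $a\ge1$. Add unreachable states so that $m=S^a$. Then $n_0\le m$ and

$$2^\lambda\ge S^{1/\log\log S}\ge m^{1/(a\log\log m)}.$$

This proves the first claim with $\alpha=1/a$. A polynomial bound $T(m,n_0)$ is below $2^{2^\lambda}$ for all large $S$, so the second claim follows from Lemma 7. ∎

The same construction gives a statement about ordinary automata.

**Corollary 1.** *There is a constant $\alpha>0$ such that the following is NP-hard. Given two NFAs over $\{0,1\}$ with $m$ states each and disjoint languages, distinguish whether some DFA with at most $m$ states separates the languages, or every separating DFA has more than $2^{m^{\alpha/\log\log m}}$ states.*

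*Proof.* Let $k=2$, and choose $\lambda$ and $m$ as before. An NFA for $W_b$ is obtained from $A$ by labeling each transition with its output, deleting the transitions of the final phase, and accepting in the states of the final phase with secret $b$. Now use Lemmas 4 to 6. ∎

### 6.2 Running time

With a larger $\lambda$, the reduction preserves the exact exponent of the running time.

**Theorem 4.** *Fix $k\ge2$ and a real number $c\ge0$. The following statements are equivalent.*

1. *For every $c'>c$, the satisfiability of Boolean formulas with $N$ variables and size $S\ge N$ can be decided in time $2^{c'N}\,\mathrm{qp}(S)$.*
2. *For every $c'>c$, some learner runs in time $n^{c'(k-1)n}\,\mathrm{qp}(m)$.*
3. *For every $c'>c$, some learner runs in time $n^{c'(k-1)n}\,\mathrm{qp}(m)$ and returns a smallest tail.*

*Proof.* Clearly, (3) implies (2). For the other two implications, fix $c'>c$ and a rational number $c''$ with $c<c''<c'$.

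*(2) implies (1).* Apply Theorem 2 with $\lambda=\lceil\log N\rceil$. Then $m=S^{O(\log\log S)}$ and $2^{2^\lambda}\ge2^N$. We have $(k-1)\,n_0\log n_0\le(1+o(1))N$. So for the learner that belongs to $c''$, we can compute an integer $\tau$ with

$$T(m,n_0)\le\tau\le2^{(c''+o(1))N}\,\mathrm{qp}(S).$$

If $\tau\le2^N$, use Lemma 7. Otherwise, try all $2^N<\tau$ assignments. In both cases the time is at most $2^{c'N}\,\mathrm{qp}(S)$.

*(1) implies (3).* First learn a machine $C$ for the composition with $L^*$. This takes time $(mn)^{O(1)}$, and $|C|\le mn$. Then, for $j=1,2,\dots$, build a formula $\psi_j$ in $N_j$ variables which says that its variables encode, as in Section 3, a tail for $(A,C)$ with $j$ states.

To see that $\psi_j$ is small, note that decoding a transition only requires counting flags, which can be done by formulas of polynomial size. The encoded machine is a tail for $(A,C)$ iff no transition with conflicting outputs is reachable in its product with $A$ and $C$. This product has at most $m^2nj$ states. By repeated squaring, reachability in it is expressed by a formula of size $2^{O(\log^2(mnj))}$, which can be constructed within a time bound of the same form.

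The first satisfiable $\psi_j$ has $j\le n$, and its solutions encode smallest tails. We find a solution by fixing the variables one at a time. With the algorithm that belongs to $c''$, the total time is

$$2^{c''N_n}\,\mathrm{qp}(mn)\ \le\ n^{c''(k-1)n}\,2^{O(n)}\,\mathrm{qp}(m)\ \le\ n^{c'(k-1)n}\,\mathrm{qp}(m).\qquad∎$$

For $c=1$, all three statements hold, and Proposition 1 attains the bound with at most $n$ equivalence queries. A learner with a smaller constant, however many queries it asks and however large its result is, would decide the satisfiability of formulas in time $2^{(1-\varepsilon)N}\,\mathrm{qp}(S)$ for some $\varepsilon>0$.

Finally, we state a lower bound in both parameters. It uses only a weak form of the exponential time hypothesis; see [19] for lower bounds under assumptions of this kind.

**Corollary 2.** *Assume that there is no $\varepsilon>0$ for which 3-SAT with $N$ variables can be solved in time $2^{O(N^{1-\varepsilon})}$. Then for every fixed $k\ge2$ there is an $\alpha>0$ such that, for every $\varepsilon>0$, no learner runs in time*

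$$2^{O\left(n^{1-\varepsilon}\,+\,m^{\alpha/\log\log m}\right)}.$$

*Proof.* We may assume that $\varepsilon<1$. A 3-CNF formula without repeated clauses has size $O(N^3)$. For $\lambda=\lceil\log N\rceil$ and large $N$, Theorem 2 gives $n_0\le N$ and $m\le N^{a\log\log N}$ for a constant $a$. By adding unreachable states, we may assume that $m\ge N$. With $\alpha=1/(2a)$, we obtain $m^{\alpha/\log\log m}\le\sqrt N$.

A learner with the stated running time thus allows us to apply Lemma 7 with $\tau=2^{O(N^{1-\varepsilon}+\sqrt N)}$, which is at most $2^N$ for large $N$. This contradicts the assumption. ∎

## 7 Related work

The gray-box learning problem is due to Abel and Reineke [1]. Minimizing a known tail was studied much earlier by Kim and Newborn [14], who introduced the subset construction for this purpose.

The work closest to ours is that of Larrauri and Bloem [16]. They derive the NP-hardness of tail minimization from Pfleeger's result on incompletely specified machines [20]. They also construct pairs $(A,C)$ whose tails all have exponential size. Their example, like a single round of our head, asks for an entry of a table after the table has been read. It gives no lower bound for learning, because in the example $|B|$ is itself exponential. Our results show that a tail is hard to find even when a small one exists.

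The smallest DFA that is consistent with a sample is hard to approximate. This was shown by Pitt and Warmuth [22] and sharpened by Chalermsook et al. [7] to a factor that is almost linear in the size of the sample. Dumitru et al. [11] treat prefix-closed samples, and Kupferman et al. [15] treat the separation of two DFAs. Laumen et al. [17] give a recent active learning algorithm for minimal separating automata. For samples and for pairs of DFAs, a solution of polynomial size is always at hand, so the gap cannot be more than polynomial in the size of the input. The gap in Theorem 3 and Corollary 1 is of the kind that Atserias and Müller [4] obtained for proof search, where even a solution that is much larger than the input is hard to find.

Angluin and Kharitonov [3] proved, under cryptographic assumptions, that several classes of automata cannot be predicted even with membership queries. In our setting, prediction is easy, since $L^*$ learns the composition. The difficulty lies entirely in expressing the learned behavior as a machine that reads the output of the head.

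Several ingredients of our proof have well-known ancestors. The hardness of satisfying constraints from short lists is studied by Dinur and Safra [10], Barto and Kozik [6], and Guruswami et al. [12]. A recursion that reduces the dimension to a fractional power at each level occurs in the low-error PCPs of Dinur et al. [8] and of Dinur, Harsha, and Kindler [9]. Theorem 1 is in the spirit of these results. We proved it directly because we need views that the tail can evaluate from $\sigma$ alone. Binding a long vector by a short hash value and opening it locally is the idea behind Kilian's arguments [13]. Letting the input of an automaton carry a program goes back to Pitt and Warmuth [21], and the shared buffer states in Lemma 3 follow Lupanov's method [18].

## 8 Discussion and future work

We have shown that the worst-case cost of gray-box learning is not caused by the demand for a smallest model, nor by the limit on equivalence queries. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time learner exists even when both requirements are dropped, although the whole system can be learned in polynomial time. These are worst-case statements, and they do not conflict with the good performance on random machines reported in [1].

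The results point to two ways around the lower bound. One can restrict attention to heads whose outputs determine their state. Alternatively, one can accept a model that is not a deterministic transition table, such as the observation machines of [16].

Two gaps remain. In terms of the head, our conditional lower bound is $2^{m^{\Omega(1/\log\log m)}}$, whereas the subset construction needs about $2^m$ steps. Removing the factor $\log\log D$ from Theorem 1 would raise the lower bound to $2^{m^{\Omega(1)}}$ without any change to Section 5. In terms of the tail, Theorem 4 allows quasi-polynomial factors in $m$ and $S$. We have not proved the same equivalence with polynomial factors.
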